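# Inverse Time Dependency in Kernelized ℓp Learning: A Nearly Tight Tradeoff Between Examples and Evaluations per Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhu et al. proved a running time bound for $\ell_p$-regularized learning that decreases as the training set grows, and remarked that this property is lost with kernels. We determine how much extra data can save a learner that sees the features only through permutation-invariant kernels of a fixed order $k$. The loss is convex and Lipschitz, the dimension is unrestricted, and the cost is the number of kernel evaluations per prediction. Let $1<p\le2$ and $q=p/(p-1)$. If $q$ is not an even integer and $k\ge2\lceil q/2\rceil$, the optimal worst-case cost of excess loss $\epsilon$ falls polynomially with the sample size, from $\epsilon^{-2\lceil q/2\rceil}$ to $\epsilon^{-q}$. We find the whole curve within a factor $O(\sqrt{\log(1/\epsilon)})$. If $q$ is an even integer, the curve is flat up to logarithmic factors in both resources. The lower bound needs no hardness assumption and allows unlimited training. The matching solver is efficient in kernel evaluations, but in general not in arithmetic operations.**

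*Keywords – inverse time dependency; lower bound; tensor kernel; ℓp regularization; time–data tradeoff*

## I. INTRODUCTION

In $\ell_p$-regularized learning, a learner receives $m$ independent examples $(x,y)$ with $x\in\mathbb R^n$ and $\|x\|_q\le1$, where $p\in(1,2]$ and $1/p+1/q=1$. It then makes a prediction $z$ on a fresh example. Its *excess loss* is

$$\mathbb E\,l(z;y)-\min_{\|w_0\|_p\le1}\mathbb E\,l(\langle w_0,x\rangle;y),\tag{1}$$

where $l$ is convex and 1-Lipschitz in its first argument.

Extending the SVM result of Shalev-Shwartz and Srebro [16], Zhu et al. [18] bounded the time their Primal Gradient Solver needs to reach a fixed excess loss. The bound decreases with $m$, a property they call *inverse time dependency*. They also point out two limitations. A decreasing upper bound does not imply that the true cost decreases. And their kernel extension, which is for $p=2$, loses the property because each prediction has to traverse the support vectors.

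We ask whether the *optimal* cost of a kernel prediction decreases with $m$. This takes two steps.

**Step 1: kernelize the $\ell_p$ problem.** Salzo, Suykens and Rosasco [14] do so with tensor kernels of order $q$ when $q$ is an even integer. Their predictor has $m^{q-1}$ terms, and for other $q$ their method needs explicit features. Hibraj et al. [7] reduce its practical cost. Celentano et al. [2] and Chen et al. [5] study the related problem of learning with $L_p$-bounded weights on random features.

**Step 2: bound the cost of every learner.** Cesa-Bianchi, Mansour and Shamir [4] prove lower bounds on kernel evaluations during training for $p=2$. Warmuth and Vishwanathan [17] use Hadamard matrices to show that ordinary kernel methods need many examples for sparse targets. Neither bound exhibits an inverse dependency. Speedups from extra data are known for certain classification problems under computational hardness assumptions [6], [15].

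Our contributions are as follows.

- We prove a lower bound on evaluations per prediction for all learners that use permutation-invariant kernels of a fixed order. It holds on separable data, after unlimited training.
- We give a solver for every $p\in(1,2]$ whose number of evaluations matches this bound up to logarithmic factors.
- We conclude that, for a large enough fixed order and ignoring logarithmic factors, inverse time dependency occurs in this model exactly when $q$ is not an even integer. For $p=1.8$, the value tested in [18], the optimal cost falls like $m^{-7}$, from $\epsilon^{-4}$ to $\epsilon^{-9/4}$.

Section II defines the model. Section III presents the solver and the main theorems, and Section IV applies them to three standard losses. Section V contains the proofs. Section VI discusses limitations, and Section VII concludes.

**TABLE I. SUMMARY OF TERMINOLOGY**

| Quantity | Notation |
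|---|---|
| Training examples; feature dimension | $m$; $n$ |
| Kernel evaluations per prediction | $s\ge1$ |
| Budget with a logarithmic factor | $\bar s=s\sqrt{\log(2m)}$ |
| Largest kernel order | $k\ge2$, with $h=\lfloor k/2\rfloor$ |
| Integer and fractional parts of $q/2$ | $j\ge1$ and $\theta\in[0,1)$ |

## II. MATH BACKGROUND AND TERMINOLOGY

We use the notation of Table I. The letters $c$ and $C$ denote positive constants that depend only on $p$ and $k$, and $\log$ has base 2. The $\xi_i$ are independent uniform signs. For a vector $b$ and an index set $A$, we write $b_A=\prod_{i\in A}b_i$. Expected losses are assumed finite.

**Definition 1:** A *kernel of order $a$* is a function of $a$ vectors in $\mathbb R^n$ that is unchanged when one permutation is applied to the coordinates of all of them. Equivalently, if the vectors are the rows of a matrix, it depends only on the multiset of columns.

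**Example 1:** The linear, polynomial, Gaussian and intersection kernels have order 2. The tensor kernel $\sum_{i=1}^n x_{1,i}\cdots x_{a,i}$ of [14] has order $a$. Definition 1 requires neither positivity nor finite precision. It only expresses that an implicit feature cannot be addressed by name.

**Definition 2:** An *$(m,s,k)$-learner* knows $n$, the loss and the $m$ training labels. It accesses feature vectors only by evaluating kernels of order at most $k$ on tuples of examples. Kernels and tuples may be chosen adaptively and at random. At most $s$ evaluations may involve the test example, and all other work is free. The prediction may be any real number.

We use two standard facts.

**Fact 1** ([11], Theorem 9.22): If $f$ is a polynomial of degree at most $k$ in independent uniform signs, then $\mathbb E|f|\ge e^{-k}(\mathbb Ef^2)^{1/2}$.

**Fact 2** (symmetrization, contraction and the sub-Gaussian maximal inequality; see [3], [10]): For i.i.d. $X_1,\dots,X_D$ and a separable class of uniformly bounded functions $f$,

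$$\mathbb E\sup_f\Big(\mathbb E|f(X_1)|-\frac1D\sum_d|f(X_d)|\Big)\le2\,\mathbb E\sup_f\frac1D\sum_d\xi_df(X_d).$$

For any $M$ vectors $v\in[-1,1]^D$, we have $\mathbb E\max_v|D^{-1}\sum_d\xi_dv_d|\le\sqrt{2\ln(2M)/D}$.

**Proposition 1:** Let $f_I$ be finitely many functions on a finite uniform probability space. Suppose $\mathbb E|\sum_Ia_If_I|\ge\kappa\|a\|_2$ for all $a$, where $\kappa>0$. Then for every vector $\tau$ there is a function $g$ with $\mathbb E[gf_I]=\tau_I$ for all $I$ and $\|g\|_\infty\le\|\tau\|_2/\kappa$.

**Proof:** The functional $\sum a_If_I\mapsto\sum a_I\tau_I$ is well defined on a subspace of $L_1$ and has norm at most $\|\tau\|_2/\kappa$. Extend it by the Hahn–Banach theorem. ■

## III. MAIN RESULT

The optimal excess loss turns out to be governed by

$$R=\min\big\{m^{q/2},\ m^h,\ s,\ m^{j(1-\theta)}s^\theta\big\}^{-1/q}.\tag{2}$$

The last term, in which examples and evaluations substitute for each other, produces the inverse dependency.

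### A. Sampled Kernel Solver

Let $v(x)=\operatorname{sgn}(x)|x|^{q-1}$, taken coordinatewise. For even $a\le k$, the solver uses the kernel

$$K(x_1,\dots,x_a)=\frac{e^{\sum_i(\|x_i\|_q^q-1)}}{(-4)^{a/2}}\sum_{\sigma\in\{\pm1\}^a}\sigma_1\cdots\sigma_a\exp\Big(-\Big\|\sum_i\sigma_iv(x_i)\Big\|_p^p\Big).\tag{3}$$

For a tuple $J$ of example indices, $K(J)$ denotes its value on those examples.

A polynomial $P$ plays the role that the Fenchel conjugate plays in [18]:

$$P(u)=R\sum_{i=1}^hM_iu^{2i},\qquad M_i=\min\{m^i,s\}.$$

We smooth it by a random walk, a standard device in online prediction [3]:

$$P_t(u)=\mathbb E\,P\Big(u+\frac{\xi_{t+1}+\dots+\xi_m}m\Big),\qquad \Gamma_t(u)=\frac m2\Big[P_t\Big(u+\frac1m\Big)-P_t\Big(u-\frac1m\Big)\Big].$$

The binomial theorem gives $\Gamma_t(u)=\sum_a\Gamma_{t,a}u^a$, where $a$ ranges over the odd numbers below $2h$ and $\Gamma_{t,a}\ge0$.

In round $t$, the solver holds coefficients $\alpha_1,\dots,\alpha_{t-1}\in[-1,1]$. Its ideal prediction is

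$$\hat z_t=\sum_J\omega_JK(J),\qquad \omega_J=\Gamma_{t,a}\,m^{-a}\alpha_{i_1}\cdots\alpha_{i_a},\tag{4}$$

where $J=(i_1,\dots,i_a,t)$ ranges over tuples with $a<2h$ odd and $i_1,\dots,i_a<t$. Put $W_t=\sum_J|\omega_J|$.

The sum may have far more than $s$ terms. The solver therefore learns a model of the kernel and samples only the model's error. The model is a distribution $\psi$ on sign matrices $b\in\{\pm1\}^{2h\times m}$. It approximates $K(J)$ by $\mathbb E_\psi\chi_J$, where $\chi_J(b)=\prod_ib_{i,J_i}$. It is trained by the exponentiated gradient rule [8].

> 1. INITIALIZE $\psi$ to be uniform. Draw $T$ uniformly from $\{1,\dots,m\}$.
> 2. FOR $t=1,\dots,T-1$: set $z_t\leftarrow$ ESTIMATE$(t)$ and choose $\alpha_t\in-\partial l(z_t;y_t)$.
> 3. To predict on $x$: set $x_T\leftarrow x$ and return ESTIMATE$(T)$, run on a copy of $\psi$.
>
> ESTIMATE$(t)$: if $W_t=0$, return 0. Otherwise repeat Lines 4–6 $s$ times and return the mean of the recorded values.
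>
> 4. Draw $J$ with probability $|\omega_J|/W_t$. Set $\delta\leftarrow K(J)-\mathbb E_\psi\chi_J$.
> 5. Record $\sum_{J'}\omega_{J'}\mathbb E_\psi\chi_{J'}+W_t\operatorname{sgn}(\omega_J)\,\delta$.
> 6. Set $\psi(b)\leftarrow\psi(b)e^{\delta\chi_J(b)}$ and normalize.

*Figure 1: The Sampled Kernel Solver. Only Line 4 evaluates a kernel.*

### B. Optimal Dependency on Training Data Size

**Theorem 1** (To be proved in Section V.A): For all $p\in(1,2]$, $k\ge2$ and $m,s\ge1$, there are a dimension $n$ and a margin

$$\gamma\ge c\,\min\big\{m^{q/2},\ m^h,\ s,\ m^{j(1-\theta)}\bar s^{\,\theta}\big\}^{-1/q}\tag{5}$$

with the following property. For every $(m,s,k)$-learner there are a distribution on $\{\pm n^{-1/q}\}^n\times\{\pm1\}$ and a vector $w_0$ with $\|w_0\|_p\le1$ such that

$$y\langle w_0,x\rangle=\gamma\ \text{ always},\qquad\text{but}\qquad\Pr[yz\le0]\ge\frac1{12}.$$

In particular, for the loss $\max\{0,\gamma-yz\}$ the excess loss is at least $\gamma/12$.

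**Theorem 2** (To be proved in Section V.B): The solver of Figure 1 is an $(m,s,k)$-learner that also uses at most $s$ evaluations per training example. For every dimension, every convex 1-Lipschitz loss and every distribution with $\|x\|_q\le1$, its excess loss is at most $CR$ if $\theta>0$, and at most $CR\log(2/R)$ if $\theta=0$.

Let $s^*(m,\epsilon)$ be the least $s$ such that, for every dimension and every such loss, some $(m,s,k)$-learner has excess loss at most $\epsilon$ on every such distribution.

**Corollary 1:** Let $0<\epsilon\le1/2$. No budget suffices if $m<c\,\epsilon^{-\max\{2,q/h\}}$. For larger samples:

- If $\theta>0$, $k\ge2j+2$ and $m\ge C\epsilon^{-2}$, then

$$\frac{c\,\Lambda}{\sqrt{\log(1/\epsilon)}}\le s^*(m,\epsilon)\le C\Lambda,\qquad \Lambda=\epsilon^{-q}+\frac{\epsilon^{-(2j+2)}}{(m\epsilon^2)^{j(1-\theta)/\theta}}.\tag{6}$$

- If $\theta=0$ or $k<2j+2$, then $c\,\epsilon^{-q}\le s^*(m,\epsilon)\le C\epsilon^{-q}\log^q(1/\epsilon)$ for all $m\ge C(\epsilon^{-1}\log(1/\epsilon))^{\max\{2,q/h\}}$.

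**Proof:** Solve (2) and (5) for $m$ and $s$. The equation $m^{j(1-\theta)}s^\theta=\epsilon^{-q}$ gives the second term of $\Lambda$. This term dominates only when $m\le\epsilon^{-q/j}$, and then $\log(2m)\le C\log(1/\epsilon)$. ■

The idea behind Theorem 1 is as follows. If a fraction $\rho$ of the features agree with the label with bias $u$, the margin is $\rho^{1/q}u$. A statistic of order $2i$ then carries a signal of size $\rho u^{2i}$, which can be hidden in two ways:

- If it is below $m^{-i}$, the other features can cancel it exactly.
- If it is below about $1/s$, random features can mask it against $s$ evaluations.

When $2j<q<2j+2$, our hard instance cancels the orders up to $2j$ and masks the higher ones. More data leave less room for cancellation.

## IV. APPLICATIONS

By rescaling, Theorem 2 applies to $L$-Lipschitz losses and comparators with $\|w_0\|_p\le B$, with its bound multiplied by $LB$. Theorem 1 applies to all three losses of [18] whenever $B\gamma\ge4$.

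- **SVM hinge loss.** The comparator $w_0/\gamma$ has loss 0, while the learner has expected loss at least $1/12$.
- **Logistic loss.** The comparator $4w_0/\gamma$ has loss $\ln(1+e^{-4})$, while the learner has at least $(\ln2)/12$. The difference exceeds $1/30$.
- **Least square loss**, with $|y|\le1$. The comparator $w_0/\gamma$ has loss 0, while the learner has at least $1/12$. For the upper bound, train on the 4-Lipschitz loss that equals $(z-y)^2$ for $|z-y|\le2$ and $4|z-y|-4$ otherwise, and clip predictions to $[-1,1]$. This surrogate lies between the clipped and unclipped square losses.

Thus, for each of these losses, the cost of reaching excess loss $1/50$ against the ball of radius $B\ge2$ obeys Corollary 1 with $\epsilon=1/B$.

**TABLE II. OPTIMAL EVALUATIONS PER PREDICTION FOR FIXED $k\ge6$, UP TO LOGARITHMIC FACTORS IN $m$ AND $s$**

| $p$ | $q$ | Cost at $m\approx\epsilon^{-2}$ | Decay | Final cost | Reached at $m\approx$ |
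|---|---|---|---|---|---|
| 2 | 2 | $\epsilon^{-2}$ | none | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| 1.8 | 9/4 | $\epsilon^{-4}$ | $m^{-7}$ | $\epsilon^{-9/4}$ | $\epsilon^{-9/4}$ |
| 1.5 | 3 | $\epsilon^{-4}$ | $m^{-1}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| 4/3 | 4 | $\epsilon^{-4}$ | none | $\epsilon^{-4}$ | $\epsilon^{-2}$ |
| 1.25 | 5 | $\epsilon^{-6}$ | $m^{-2}$ | $\epsilon^{-5}$ | $\epsilon^{-5/2}$ |

## V. PROOF OF THE MAIN THEOREMS

### A. Proof of Theorem 1

Call $\gamma$ *hard* if it has the property stated in Theorem 1 for some $n$.

**Lemma 1:** There is $c_0>0$, depending only on $k$, such that the following holds. Let $N=2m$, let $1\le r\le h$ be an integer, and let $N^{-1/2}\le u\le1$. Suppose that $r=h$ or $u^2\le N^r/\bar s$. Then $(\rho/2)^{1/q}u$ is hard, where $\rho=c_0(Nu^2)^{-r}$.

**Proof:** We build $N$ random examples by specifying the distribution of the columns of their feature matrix. For a signed measure $\mu$ on $\{\pm1\}^N$, write $\hat\mu(A)=\sum_b\mu(b)b_A$, so that $\mu(b)=2^{-N}\sum_A\hat\mu(A)b_A$. Let $\Pi_v$ be the product distribution with mean $v\in[-1,1]^N$. Then $\hat\Pi_v(A)=v_A$.

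*The signal and its cancellation.* Draw labels $y\in\{\pm1\}^N$ uniformly and put

$$\nu=\frac\rho2(\Pi_{uy}+\Pi_{-uy}).$$

Thus $\hat\nu(A)=\rho u^{|A|}y_A$ for even $|A|$, and $\hat\nu(A)=0$ for odd $|A|$. Since $Nu^2\ge1$,

$$\sum_{1\le|A|\le2r}\hat\nu(A)^2\le\rho^2\sum_{i=1}^r\frac{(Nu^2)^{2i}}{(2i)!}\le c_0^2.$$

By Fact 1 and Proposition 1, there is a function $g$ with $\|g\|_\infty\le e^kc_0$ such that $\mathbb E_{\Pi_0}[g(b)b_A]$ equals $\hat\nu(A)$ for $1\le|A|\le2r$ and vanishes for every other $A$ with $|A|\le k$. This way of correcting low-order moments follows O'Donnell and Zhao [12]. We require $c_0\le e^{-k}/8$.

*The mask.* Set

$$s'=2^{k-1}s,\qquad\kappa=\tfrac12(4e)^{-k},\qquad D=\lceil800\,k\,s'\kappa^{-2}\log N\rceil.$$

Draw $\beta^1,\dots,\beta^D\in[-1,1]^N$ with independent entries of density $f(t)=\cos^2(\pi t/2)$ on $[-1,1]$, extended by zero outside. Define

$$\mu=\nu+\Big(\frac12-\rho-g\Big)\Pi_0+\frac1{2D}\sum_{d=1}^D\Pi_{\beta^d}.$$

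This measure has total mass 1 and satisfies $\mu\ge\nu+\Pi_0/4$. For $1\le|A|\le k$,

$$\hat\mu(A)=\frac1{2D}\sum_d\beta^d_A+\begin{cases}\rho u^{|A|}y_A&\text{if }|A|\text{ is even and }|A|>2r,\\0&\text{otherwise.}\end{cases}\tag{7}$$

The second term has absolute value at most $c_0/\bar s$. Indeed, it vanishes if $r=h$, and otherwise it is at most $\rho u^{2r+2}=c_0N^{-r}u^2$.

*The examples.* Round every coefficient $\hat\mu(A)$, for all $A\subseteq\{1,\dots,N\}$, down to a multiple of $2^{-N-2}$. Call the resulting measure $\tilde\mu$. Its total mass is still 1, and $|\tilde\mu(b)-\mu(b)|\le2^{-N-2}=\Pi_0(b)/4$. Hence $\tilde\mu\ge\nu\ge0$. Every $\tilde\mu(b)$ is a multiple of $1/n$, where $n=4^{N+1}$.

Form an $N\times n$ matrix in which column $b$ occurs $n\tilde\mu(b)$ times. Let $x_i$ be $n^{-1/q}$ times row $i$. An example is $(x_i,y_i)$ for a uniform index $i$.

Let $w_0$ give each copy of column $b$ the weight

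$$\Big(\frac{n\rho}2\Big)^{-1/p}\cdot\frac{(\rho/2)\Pi_{uy}(b)}{\tilde\mu(b)}.$$

The second factor lies in $[0,1]$, so it is at least its own $p$-th power. Summing over the columns gives $\|w_0\|_p^p\le1$ and $\langle w_0,x_i\rangle=(\rho/2)^{1/q}uy_i$. The margin is therefore as claimed.

*What the learner sees.* With probability at least $1/2$, the test index $t$ differs from all training indices. Fix such indices, the learner's random seed, and all $y_i$ and $\beta_i^d$ with $i\ne t$. What remains random is $y_t$ and $\zeta=(\beta_t^1,\dots,\beta_t^D)$.

The multiset of columns of a tuple is determined by the rounded $\hat\mu(A)$, as $A$ ranges over the subsets of its index set. By (7), those with $t\notin A$ are already fixed. The others have the form

$$\hat\mu(I\cup\{t\})=L_I(\zeta)+y_t\tau_I,\qquad L_I(\zeta)=\frac1{2D}\sum_d\beta_I^d\zeta_d.\tag{8}$$

Here $t\notin I$, $|I|\le k-1$, and $\tau_I$ is fixed with $|\tau_I|\le c_0/\bar s$. There are at most $N^{k-1}$ such sets $I$. The prediction is thus the output of a deterministic procedure that adaptively reads the rounded values of at most $s'$ numbers (8).

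*Any $s'$ readings can be shifted cheaply.* We claim that, with probability at least $0.9$ over the fixed entries of $\beta$,

$$\frac1D\sum_d\Big|\sum_Ia_I\beta_I^d\Big|\ge\kappa\|a\|_2\quad\text{for all $a$ with at most $s'$ nonzero entries.}\tag{9}$$

Estimates of this kind are familiar from sparse recovery [9]. Each entry of $\beta$ is a uniform sign times an independent magnitude, whose mean is $1/2-2/\pi^2>1/4$. Jensen's inequality over the magnitudes, followed by Fact 1, shows that the left side of (9) has expectation at least $2\kappa\|a\|_2$.

A sparse $a$ with $\|a\|_2\le1$ has $\|a\|_1\le\sqrt{s'}$. By Fact 2, the largest shortfall from the expectation among such $a$ has mean at most

$$2\sqrt{2s'\ln(2N^{k-1})/D}\le\kappa/10.$$

This largest shortfall is nonnegative, because $a=0$ is allowed. Markov's inequality proves the claim.

Assume (9). For each family $Q$ of at most $s'$ sets, Proposition 1 gives $\Delta_Q\in\mathbb R^D$ with

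$$L_I(\Delta_Q)=\tau_I\ \ (I\in Q),\qquad\|\Delta_Q\|_\infty\le\eta:=\frac{2c_0\sqrt{s'}}{\kappa\bar s}.$$

The ratio $Ds'/\bar s^2$ is bounded in terms of $k$, so a small enough $c_0$ ensures $D\eta^2\le1/50$.

*Adaptivity does not help.* For $\zeta\in\mathbb R^D$ and $\sigma\in\{-1,0,1\}$, run the procedure on the numbers $L_I(\zeta)+\sigma\tau_I$, and call its output $Z_\sigma(\zeta)$. If the rounded answers so far fit no instance, let it stop and output 0. Let $Q(\zeta)$ be the family of sets it reads when $\sigma=0$. For $\sigma=\pm1$, define

$$\Phi_\sigma(\zeta)=\zeta-\sigma\Delta_{Q(\zeta)}.$$

By induction on the readings, the run on $(\Phi_\sigma(\zeta),\sigma)$ is identical to the run on $(\zeta,0)$. Hence $Z_\sigma(\Phi_\sigma(\zeta))=Z_0(\zeta)$. Moreover, $\Phi_\sigma(\zeta)$ determines $Q(\zeta)$, so $\Phi_\sigma$ is injective. It is a translation on each of finitely many measurable pieces. Therefore $\int H\circ\Phi_\sigma\le\int H$ for every measurable $H\ge0$.

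Let $F$ be the density of $\zeta$, and put $F_\sigma=F\circ\Phi_\sigma$. The conditional error probability is

$$\frac12\sum_{\sigma=\pm1}\int\mathbf 1[\sigma Z_\sigma\le0]\,F\ \ge\ \frac12\int\min\{F_1,F_{-1}\}\ \ge\ \frac14\Big(\int\sqrt{F_1F_{-1}}\Big)^2.\tag{10}$$

The last step uses Cauchy–Schwarz and $\int\max\{F_1,F_{-1}\}\le2$.

Since $f$ is log-concave, $f(a+\delta)f(a-\delta)$ is nonincreasing in $|\delta|$. Applying this in each coordinate gives

$$\int\sqrt{F_1F_{-1}}\ge\Big(\int\sqrt{f(a+\eta)f(a-\eta)}\,da\Big)^D.$$

The inner integral equals

$$1-\tfrac12\big\|\sqrt f(\cdot+\eta)-\sqrt f(\cdot-\eta)\big\|_2^2\ \ge\ 1-2\eta^2\big\|(\sqrt f)'\big\|_2^2=1-\frac{\pi^2\eta^2}2.$$

So $\int\sqrt{F_1F_{-1}}\ge1-5D\eta^2\ge0.9$, and (10) is at least $0.2$.

Averaged over the construction, the error probability is at least $\frac12\cdot0.9\cdot0.2>1/12$. Some fixed instance attains this bound. ■

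The next lemma adapts the Hadamard example of [17] to a budget on evaluations.

**Lemma 2:** Some $\gamma\ge(2^{k+1}s)^{-1/q}$ is hard.

**Proof:** Let $n=2^d$ be the least power of two with $n\ge2^ks$. To generate an example, draw $b\in\mathbb F_2^d$ and $y\in\{\pm1\}$ independently and uniformly, and set $x_a=n^{-1/q}y(-1)^{\langle a,b\rangle}$ for $a\in\mathbb F_2^d$. The coordinate $a=0$ gives margin $n^{-1/q}$.

Fix the training set and the seed. Consider an evaluation on the test example and at most $k-1$ training examples. If the test vector $b$ lies outside the span of their vectors, the test row is balanced on every coset of the annihilator of that span. The training rows are constant on these cosets. The answer then takes a default value that does not depend on $(b,y)$.

Follow the learner along default answers. The spans it meets contain at most $s2^{k-1}\le n/2$ vectors. For every other $b$, the learner follows this path and its output is independent of $y$. It errs with probability at least $1/4$. ■

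**Proof of Theorem 1:** Lemma 1 with $r=h$ handles the first two terms of (5), taking $u=N^{-1/2}$ and $u=1$ respectively. Lemma 2 handles the third.

If the fourth term is strictly the smallest, comparing it with the other three gives $\theta>0$, $m^j<\bar s<m^{j+1}$ and $j<h$. Apply Lemma 1 with $r=j$ and $u^2=m^j/\bar s$. The resulting margin satisfies

$$\gamma^q=\frac{c_0}2N^{-j}u^{2\theta}=\frac{c_0}{2^{j+1}}\,m^{-j(1-\theta)}\bar s^{\,-\theta}.\qquad■$$

### B. Proof of Theorem 2

For the analysis, run Line 2 of Figure 1 for all $m$ rounds. The value $z_t$ does not depend on $y_t$ or on later examples, and $T$ is uniform. It therefore suffices to bound, for each $\|w_0\|_p\le1$, the expectation of

$$\mathrm{regret}=\frac1m\sum_{t=1}^m\big[l(z_t;y_t)-l(\langle w_0,x_t\rangle;y_t)\big].$$

Lemma 5 in the Appendix provides random variables $\phi(x)\in[-1,1]$ and $G$ on an auxiliary probability space, with expectation $\mathbb E_S$, such that

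$$K(x_1,\dots,x_a)=\mathbb E_S\prod_i\phi(x_i),\qquad\langle w_0,x\rangle=\mathbb E_S[G\phi(x)],\qquad\Pr[|G|>t]\le Ct^{-p}.\tag{11}$$

The solver never samples from this space.

**Lemma 3:** $\frac1m\sum_t\mathbb E|z_t-\hat z_t|\le CR$.

**Proof:** Fix the examples. Let $\psi^*$ be the law of a sign matrix whose entries, given $\phi$, are independent with $b_{i,t}$ of mean $\phi(x_t)$. Different positions in a tuple use different rows, so $K(J)=\mathbb E_{\psi^*}\chi_J$ even when $J$ repeats an index.

By Hoeffding's lemma, each execution of Line 6 decreases $\mathrm{KL}(\psi^*\|\psi)$ by

$$\delta K(J)-\ln\mathbb E_\psi e^{\delta\chi_J}\ge\delta K(J)-\delta\,\mathbb E_\psi\chi_J-\frac{\delta^2}2=\frac{\delta^2}2.$$

The initial divergence is at most $2hm\ln2$. Hence $\sum\delta^2\le3hm$ over the entire run.

Given the past, each value recorded in round $t$ has mean $\hat z_t$ and variance at most $W_t^2$ times the conditional mean of $\delta^2$. Also,

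$$W_t\le\Gamma_t\Big(\frac{t-1}m\Big)\le P'(1)\le h(h+1)Rs.$$

The middle inequality holds because $\Gamma_t((t-1)/m)$ averages difference quotients of $P$ inside $[-1,1]$. Orthogonality of martingale differences now gives

$$\sum_t\mathbb E(z_t-\hat z_t)^2\le\frac{(h(h+1)Rs)^2}{s^2}\cdot3hm.$$

Cauchy–Schwarz completes the proof. ■

**Lemma 4:** The quantity $\mathbb E_S\max_{|u|\le1}(Gu-P(u))$ is at most $CR$ if $\theta>0$, and at most $CR\log(2/R)$ if $\theta=0$.

**Proof:** Rounding the absolute value of a maximizer down to a power of two bounds the maximum by

$$\sum_{u\in\{1,1/2,1/4,\dots\}}2u|G|\cdot\mathbf 1[2u|G|>P(u)].$$

By (11), $\mathbb E_S\big[|G|\mathbf 1[|G|>t]\big]\le C\min\{1,t^{1-p}\}$. Since $q(p-1)=p$, the expected maximum is at most

$$CR\sum_u\min\Big\{\frac uR,\ V(u)^{p-1}\Big\},\qquad V(u)=\frac{u^qR^{-q}}{\sum_iM_iu^{2i}}.\tag{12}$$

Suppose first that $\theta>0$ and $h>j$. Checking the ranges $s\le m^j$, $m^j\le s\le m^{j+1}$ and $s\ge m^{j+1}$ gives $R^{-q}=M_j^{1-\theta}M_{j+1}^\theta$. With $u_0^2=M_j/M_{j+1}$, the terms $i=j$ and $i=j+1$ yield

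$$V(u)\le\min\{(u/u_0)^{2\theta},\ (u/u_0)^{2\theta-2}\}.$$

This decays geometrically on both sides of $u_0$, so the sum in (12) is at most $C$.

Otherwise, $R^{-q}=M_i$ for $i=\min\{h,j\}$, and $V(u)\le u^{q-2i}$. If $2i<q$, the sum is again at most $C$. If $2i=q$, then $\theta=0$ and the sum is at most $\sum_u\min\{u/R,1\}\le C\log(2/R)$. ■

**Proof of Theorem 2:** Put $\lambda_t=\frac1m\sum_{i\le t}\alpha_i\phi(x_i)\in[-1,1]$. By (4) and (11), $\hat z_t=\mathbb E_S[\Gamma_t(\lambda_{t-1})\phi(x_t)]$. Convexity of $P_t$ between the points $\lambda_{t-1}\pm1/m$ gives

$$P_t(\lambda_t)\le P_{t-1}(\lambda_{t-1})+\frac{\alpha_t\phi(x_t)}m\Gamma_t(\lambda_{t-1}).$$

Summing over $t$ and taking $\mathbb E_S$, we obtain

$$\mathbb E_SP(\lambda_m)\le P_0(0)+\frac1m\sum_t\alpha_t\hat z_t.$$

Convexity of the loss and (11) then imply

$$\begin{aligned}\mathrm{regret}&\le\frac1m\sum_t\alpha_t(\langle w_0,x_t\rangle-z_t)\\&\le\mathbb E_S[G\lambda_m-P(\lambda_m)]+P_0(0)+\frac1m\sum_t|z_t-\hat z_t|.\end{aligned}$$

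The $2i$-th moment of an average of $m$ uniform signs is at most $(2i-1)!!\,m^{-i}$. Since $M_i\le m^i$, we get $P_0(0)\le CR$. Lemmas 4 and 3 bound the other two terms. ■

## VI. FURTHER DISCUSSION

**Arithmetic cost.** The model $\psi$ has $4^{hm}$ entries, and we do not know whether the whole curve (6) is attainable in polynomial time. The final cost $\epsilon^{-q}$ is. For $\theta>0$, take $k=2$ and $m=s=\lceil C\epsilon^{-q}\rceil$. The sum (4) can then be computed exactly, and the solver becomes ordinary kernel stochastic gradient descent with the kernel (3).

**Total time.** Theorem 1 bounds prediction cost. We prove no lower bound on training alone, since a learner can postpone its work. The theorem does extend to an expected budget $s$: stopping after $24s$ evaluations raises the error probability by at most $1/24$.

Consider, then, training followed by $\epsilon^{-2}$ separate predictions, with $p=1.8$. With $\Theta(\epsilon^{-2})$ examples, every learner of fixed order needs $\Omega(\epsilon^{-6}/\sqrt{\log(1/\epsilon)})$ expected evaluations in the worst case. With $C\epsilon^{-9/4}$ examples, the efficient solver above needs $O(\epsilon^{-9/2})$, training included.

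**Plain tensor kernels.** On features in $\{\pm n^{-1/q}\}$, the multiset of columns of a tuple is determined by fewer than $2^k$ tensor kernel values from Example 1. Theorem 1 uses only such features. On this class of data, Corollary 1 therefore also holds for learners restricted to plain tensor kernels of orders up to $k$.

**The scope of the model.** The dimension in Lemma 1 is exponential in $m$, and the lower bound does not apply to learners that read individual features. Our constants are not uniform in $k$, or as $q$ approaches an even integer. We do not know whether the logarithmic factors can be removed.

## VII. SUMMARY

We determined, up to logarithmic factors, the worst-case excess loss of $\ell_p$ learning with $m$ examples and $s$ evaluations per prediction of permutation-invariant kernels of a fixed order. In this model, the remark of [18] that kernels remove inverse time dependency is correct, up to those factors, for $p=2$ and whenever $q$ is an even integer. For every other $p\in(1,2)$ and order $k\ge2\lceil q/2\rceil$, more data reduce the optimal cost polynomially, along the curve (6).

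## REFERENCE

[1] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine, "Lois stables et espaces $L^p$," *Annales de l'Institut Henri Poincaré B*, 1966.

[2] M. Celentano, T. Misiakiewicz, and A. Montanari, "Minimum Complexity Interpolation in Random Features Models," preprint, 2021.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[4] N. Cesa-Bianchi, Y. Mansour, and O. Shamir, "On the Complexity of Learning with Kernels," in *COLT*, 2015.

[5] H. Chen, J. Long, and L. Wu, "A Duality Framework for Analyzing Random Feature and Two-Layer Neural Networks," arXiv:2305.05642.

[6] A. Daniely, N. Linial, and S. Shalev-Shwartz, "More Data Speeds Up Training Time in Learning Halfspaces over Sparse Vectors," in *NIPS*, 2013.

[7] F. Hibraj, M. Pelillo, S. Salzo, and M. Pontil, "Efficient Tensor Kernel Methods for Sparse Regression," arXiv:2003.10482.

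[8] J. Kivinen and M. Warmuth, "Exponentiated Gradient versus Gradient Descent for Linear Predictors," *Information and Computation*, 1997.

[9] G. Lecué and S. Mendelson, "Sparse Recovery under Weak Moment Assumptions," *Journal of the European Mathematical Society*, 2017.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[11] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] R. O'Donnell and Y. Zhao, "On Closeness to k-Wise Uniformity," in *RANDOM*, 2018.

[13] A. Rahimi and B. Recht, "Random Features for Large-Scale Kernel Machines," in *NIPS*, 2007.

[14] S. Salzo, J. Suykens, and L. Rosasco, "Solving $\ell^p$-Norm Regularization with Tensor Kernels," arXiv:1707.05609.

[15] S. Shalev-Shwartz, O. Shamir, and E. Tromer, "Using More Data to Speed-up Training Time," in *AISTATS*, 2012.

[16] S. Shalev-Shwartz and N. Srebro, "SVM Optimization: Inverse Dependence on Training Set Size," in *ICML*, 2008.

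[17] M. Warmuth and S. V. N. Vishwanathan, "Leaving the Span," in *COLT*, 2005.

[18] Z. A. Zhu, W. Chen, C. Zhu, G. Wang, H. Wang, and Z. Chen, "Inverse Time Dependency in Convex Regularized Learning," in *ICDM*, 2009.

## APPENDIX

The following lemma combines the classical stable embedding of $\ell_p$ [1] with random Fourier features [13]. Let $S\in\mathbb R^n$ have independent symmetric $p$-stable coordinates, with characteristic function $e^{-|t|^p}$. Then $\langle S,w\rangle$ has the law of $\|w\|_pS_1$, and the standard tail bound is $\Pr[|S_1|>t]\le Ct^{-p}$.

**Lemma 5:** For $\|x\|_q\le1$ and $\|w_0\|_p\le1$, the variables

$$\phi(x)=e^{\|x\|_q^q-1}\sin\langle S,v(x)\rangle,\qquad G=\frac ep\langle S,w_0\rangle$$

satisfy $|\phi(x)|\le1$ and (11).

**Proof:** The bound on $\phi$ and the tail bound on $G$ are immediate. Expanding each sine into exponentials and using $\mathbb E_Se^{\mathrm i\langle S,v\rangle}=e^{-\|v\|_p^p}$ gives (3).

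Since $p>1$, we have $\mathbb E|S_1|<\infty$. We may therefore differentiate $\mathbb E_S\cos\langle S,v\rangle=e^{-\|v\|_p^p}$ in the direction $w_0$:

$$\mathbb E_S[\langle S,w_0\rangle\sin\langle S,v\rangle]=p\,e^{-\|v\|_p^p}\big\langle w_0,\operatorname{sgn}(v)|v|^{p-1}\big\rangle.$$

At $v=v(x)$, we have $\|v\|_p^p=\|x\|_q^q$ and $\operatorname{sgn}(v)|v|^{p-1}=x$. Hence $\mathbb E_S[G\phi(x)]=\langle w_0,x\rangle$. ■
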